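# A Short Proof of Asymptotic Normality for Randomized Experiments Integrated with Digital Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) can be generalized to a target population by averaging its conditional treatment effects over a mixture of trial covariates and reweighted digital twins (DTs). Li et al. [2026] prove that two estimators of this kind are consistent and asymptotically normal, with consistent variance estimators. The difficulty is that the DT weight is fitted on the full sample, while the other nuisance functions are cross-fitted. Their proof separates these errors and draws on Donsker theory, Glivenko–Cantelli theory, and a maximal inequality. We prove the same theorem under the same assumptions without separating the errors. The estimated score has a fixed square-integrable envelope, is Lipschitz in the weight, and converges at a new observation. One chaining bound, proved here in full, turns these facts into control of both the stochastic remainder and the variance estimator. One conditional-mean identity handles the bias of both estimators. The proof assumes no result from empirical process theory.

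## 1 Introduction

The participants in a randomized controlled trial (RCT) often differ from the population to which its findings will be applied. If the two groups share the same conditional outcome distributions, the target average treatment effect (ATE) is the average of the trial's conditional effects over the target covariates. Standard methods compute this average from individual target records [Cole and Stuart, 2010, Dahabreh et al., 2020].

Li et al. [2026] treat the case in which only summaries of the target are available. They generate digital twins (DTs) with a large language model and reweight them so that a mixture of trial and DT covariates matches the summaries. They propose an influence-function estimator and a variant that uses auxiliary outcome predictions, with an adjustment of the kind studied by Ruan et al. [2025]. Their main result, Theorem 2, gives consistency, asymptotic normality, and variance consistency for both.

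Cross-fitting alone does not prove this result, because the calibration weight depends on every fold. Their proof, the only one we know, splits the stochastic remainder into four pieces. These require Chebyshev's inequality, a Donsker theorem with a lemma on random functions, a maximal inequality, and a bound for a normalizing constant. Variance consistency then needs a further Glivenko–Cantelli argument, and each estimator has its own centering and bias calculation.

Our proof simplifies this in three ways.

1. We leave the remainder whole. Its convergence at a single new observation follows from the continuous mapping theorem, and one chaining bound does the rest.
2. We obtain variance consistency from the same step, because the empirical second moment that drives the chaining bound also controls the error of the variance estimator.
3. We derive the centering and the bias of both estimators from one identity for one treatment arm.

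The techniques are classical, and our contribution is the shorter route through them. Chaining with entropy goes back to Dudley [1967], and its use with symmetrization to Koltchinskii [1981] and Pollard [1982]. The equicontinuity assertion of our Lemma 1 is a special case of Lemma 2.2 of van der Vaart and Wellner [2007]. Reusing a maximal bound to control the empirical radius is also familiar [van der Vaart and Wellner, 2011]. Chernozhukov et al. [2018] apply a maximal inequality conditionally on the training folds and uniformly in a finite-dimensional parameter, and we do the same with the weight in place of that parameter. Our identity condenses the bias calculations of Li et al. [2026], and its product term is an instance of the mixed bias property [Rotnitzky et al., 2021]. None of these results is assumed below.

Section 2 defines the estimators, Section 3 states the assumptions and results, and Section 4 compares the two proofs. Appendices A–C contain the complete argument.

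## 2 Method

This section recalls the estimand and estimators of Li et al. [2026], in notation that covers both estimators at once.

### 2.1 Target population and estimand

An observation is $O=(S,X,ST,SY,Y^\dagger(0),Y^\dagger(1))$, with law $P$. The source indicator $S$ equals one for the $n$ RCT units and zero for the $N$ DT units, and $M=n+N$. The covariates $X$ and auxiliary predictions $Y^\dagger(t)$ are recorded in both sources. The binary treatment $T$ and outcome $Y$ are recorded only in the RCT, where the potential outcomes are $Y(0)$ and $Y(1)$.

Let $\eta=\mathbb P(S=1)$. Write $P_{\mathtt X,s}$ for the covariate law in source $s$, and $\mathbb E_s$ and $\|\cdot\|_s$ for its expectation and $L^2$ norm. For $s,t\in\{0,1\}$, define the following functions of $X$:

$$
\begin{aligned}
\pi&=\mathbb P(S=1\mid X), & e_t&=\mathbb P(T=t\mid X,S=1),\\
\mu_t&=\mathbb E[Y(t)\mid X,S=1], & \mu^\dagger_{t,s}&=\mathbb E[Y^\dagger(t)\mid X,S=s].
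\end{aligned}
$$

We put $e=e_1$, so $e_0=1-e$. Under the assumptions of Section 3, the target covariate law is $\eta\,dP_{\mathtt X,1}+(1-\eta)\rho^*dP_{\mathtt X,0}$ for an oracle weight $\rho^*$, and the target ATE is

$$
\tau=\eta\,\mathbb E_1[\mu_1-\mu_0]+(1-\eta)\,\mathbb E_0[\rho^*(\mu_1-\mu_0)]. \tag{1}
$$

### 2.2 Estimators with calibrated DTs

Let $\omega_t(X)$ be the slope of the linear projection of $Y$ on $Y^\dagger(t)$ given $(X,T=t,S=1)$. Collect $e,\pi,\mu_t,\omega_t,\mu^\dagger_{t,s}$ in a vector $\nu$. For a weight function $\rho$, the score is $\psi=\psi_1-\psi_0$, where

$$
\begin{gathered}
\psi_t(O;\nu,\rho)=\{S+(1-S)\rho\}\,m_t+S\,\mathbb 1\{T=t\}\,\alpha_t\,(Y-m_t),\\
m_t=\mu_t+\omega_t\{Y^\dagger(t)-\mu^\dagger_{t,S}\},
\qquad
\alpha_t=\frac{\pi+(1-\pi)\rho}{\pi e_t}.
\end{gathered} \tag{2}
$$

Cross-fitting uses a fixed number of folds $I_1,\dots,I_K$ whose sizes tend to infinity. They are chosen independently of the data, so we treat them as nonrandom. Let $\widehat\nu_k$ be fitted outside $I_k$, and let $\widehat\rho$ be the weight of Section 2.3. With $\widehat\psi_i=\psi(O_i;\widehat\nu_k,\widehat\rho)$ for $i\in I_k$, the auxiliary-enhanced estimator and its variance estimator are

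$$
\widetilde\tau=\frac1M\sum_{i=1}^M\widehat\psi_i,
\qquad
\widehat{\mathrm{Var}}(\widetilde\tau)=\frac1{M(M-1)}\sum_{i=1}^M(\widehat\psi_i-\widetilde\tau)^2. \tag{3}
$$

Its influence score is $\widetilde\phi=\psi(\cdot\,;\nu,\rho^*)-\tau$. Setting $\omega_t=\widehat\omega_t=0$ gives the other estimator $\widehat\tau$, its variance estimator, and its influence function $\phi$.

### 2.3 The calibration weight

The candidate weights are the tilts $\rho_\theta=\exp(h_\theta)/\mathbb E_0[\exp(h_\theta)]$, $\theta\in\Theta$. The estimate $\widehat\theta$ minimizes a full-sample criterion $\widehat L_n$, and

$$
\widehat\rho=\rho_{\widehat\theta}\Big/\Big\{\frac1N\sum_{i:S_i=0}\rho_{\widehat\theta}(X_i)\Big\}. \tag{4}
$$

In Li et al. [2026, Eqs. (6)–(7)], $\widehat L_n$ is a Wasserstein distance with penalties for summary imbalance and weight dispersion, and $\rho^*$ is the least dispersed solution of the population calibration problem. Let $L_n$ be the population counterpart of $\widehat L_n$. These criteria enter the proof only through Assumption 2.

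## 3 Theoretical investigations

We now restate the four assumptions of Li et al. [2026], including the conditions that their appendices spell out, and give the results.

**Assumption 1** (Sampling and identification)**.** *The observations are independent with law $P$, and $n/M\to\eta\in(0,1)$. The law of $Y(t)$ given $X$ is common to the target and the RCT. In the RCT, $Y=Y(T)$, and $T$ is independent of $\{Y(0),Y(1),Y^\dagger(0),Y^\dagger(1)\}$ given $X$. For some $c>0$, we have $e_0,e_1,\pi\ge c$.*

For a function $g$ of $X$, the definition of $\pi$ and its lower bound give

$$
\begin{gathered}
\mathbb E[\pi g]=\eta\,\mathbb E_1[g],\qquad \mathbb E[(1-\pi)g]=(1-\eta)\,\mathbb E_0[g],\\
(1-\eta)\|g\|_0^2\le\mathbb E[g^2]\le(\eta/c)\|g\|_1^2.
\end{gathered} \tag{5}
$$

For a uniformly bounded class of functions, let $\mathcal N(u)$ be its $L^2(Q)$ covering number at radius $u$, maximized over finitely supported probability measures $Q$. The *uniform entropy condition* is $\int_0^1\sqrt{\log\mathcal N(u)}\,du<\infty$. As in the results of van der Vaart [1998, Chapter 19] used by the original proof, the class is understood to be suitably measurable. Pointwise separability suffices.

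**Assumption 2** (Calibration)**.** *The target covariate law is the mixture of Section 2.1, with $\rho^*=\rho_{\theta^*}$ for some $\theta^*\in\Theta$. The tilt class is uniformly bounded and satisfies the uniform entropy condition. There are $s_n>0$ such that $\sup_\theta|\widehat L_n(\theta)-L_n(\theta)|=o_p(s_n)$. For each $\epsilon>0$, there is $c_\epsilon>0$ such that, for large $n$,*

$$
\|\rho_\theta-\rho^*\|_0\ge\epsilon\quad\Longrightarrow\quad L_n(\theta)-L_n(\theta^*)\ge c_\epsilon s_n.
$$

The last two conditions take the form given in their Appendix A. As there, we allow any approximate minimizer with $\widehat L_n(\widehat\theta)\le\widehat L_n(\theta^*)+o_p(s_n)$. Their compactness condition is not needed.

**Assumption 3** (Nuisance functions)**.** *The variables $SY$ and $Y^\dagger(t)$ are square integrable, and $\nu$ is bounded. With probability tending to one, each $\widehat\nu_k$ obeys the same boundedness and positivity conditions as $\nu$. Each component is $L^2$-consistent under its source distribution, meaning in $\|\cdot\|_0$ for $\widehat\mu^\dagger_{t,0}$ and in $\|\cdot\|_1$ otherwise. For each fold and each $t$,*

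$$
\|\widehat\mu_t-\mu_t\|_1\,\Delta=o_p(n^{-1/2}),\qquad\text{where }\Delta=\|\widehat\pi-\pi\|_1+\|\widehat e-e\|_1. \tag{6}
$$

*For $\widetilde\tau$ only, the errors $\zeta_{t,s}=\widehat\mu^\dagger_{t,s}-\mu^\dagger_{t,s}$ also satisfy*

$$
\|\zeta_{t,1}\|_1\Delta+\big(\|\zeta_{t,1}\|_1+\|\zeta_{t,0}\|_0\big)\big(\|\widehat\rho-\rho^*\|_0+\|\widehat\omega_t-\omega_t\|_1\big)=o_p(n^{-1/2}), \tag{7}
$$

$$
\mathbb E_0[\rho^*\omega_t(\zeta_{t,1}-\zeta_{t,0})]=o_p(n^{-1/2}). \tag{8}
$$

Conditions (6) and (7) are the product rates of their Appendix C. Throughout, $\mathbb E_s$, $\|\cdot\|_s$, and $Pf=\int f\,dP$ hold estimated functions fixed.

**Assumption 4** (Calibration remainder)**.** *The weight satisfies $\mathbb E_0[(\widehat\rho-\rho^*)(\mu_1-\mu_0)]=o_p(n^{-1/2})$.*

To absorb the normalization in Eq. (4), we work with the class

$$
\mathcal R=\{\lambda\rho_\theta:0\le\lambda\le2,\ \theta\in\Theta\}.
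$$

This class is bounded and also satisfies the uniform entropy condition. Indeed, if the tilts are bounded by $B$, a $u$-net of the tilts and a grid of at most $1+2/u$ values of $\lambda$ give a $(B+2)u$-net of $\mathcal R$.

Fix a function $F\ge1$ with $PF^2<\infty$. Call a family $(f_\rho)$, indexed by a subset of $\mathcal R$, *dominated* if

$$
|f_\rho(O)|\le F(O),\qquad |f_\rho(O)-f_{\rho'}(O)|\le F(O)\,|\rho(X)-\rho'(X)|. \tag{9}
$$

For a nonrandom index set $I$, let $P_I$ be the empirical law of $(O_i)_{i\in I}$, and let $\mathbb G_I=|I|^{1/2}(P_I-P)$. For the whole sample we write $P_M$ and $\mathbb G_M$. A supremum over an empty family is zero.

**Lemma 1** (Dominated convergence for empirical averages)**.**

*(a) Every dominated family satisfies $\mathbb E\sup_\rho|\mathbb G_If_\rho|\le C_0$, where $C_0$ depends only on $\mathcal R$ and $PF^2$.*

*(b) As $|I|\to\infty$ and $\delta\to0$,*

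$$
\mathbb E\sup_\rho P_If_\rho^2\to0\qquad\text{and}\qquad\mathbb E\sup_\rho|\mathbb G_If_\rho|\to0,
$$

*uniformly over dominated families with $\sup_\rho P|f_\rho|\le\delta$.*

Appendix A proves Lemma 1. The uniformity in part (b) allows the family to depend on the training folds. The next two results carry the same numbers as in Li et al. [2026].

**Theorem 1** (Weight consistency)**.** *Under Assumptions 1 and 2, $\|\widehat\rho-\rho^*\|_0=o_p(1)$ and $\mathbb P(\widehat\rho\in\mathcal R)\to1$.*

Appendix B proves Theorem 1 by the standard argmin argument, which Li et al. [2026] also use, together with Lemma 1(a).

**Theorem 2** (Consistency, asymptotic normality, and variance consistency; Li et al., 2026)**.** *Under Assumptions 1–4, both $\widehat\tau$ and $\widetilde\tau$ converge in probability to $\tau$, and*

$$
\begin{aligned}
\sqrt n(\widehat\tau-\tau)&\xrightarrow{d}N\big(0,\eta\,\mathrm{Var}\{\phi(O)\}\big), & n\,\widehat{\mathrm{Var}}(\widehat\tau)&\xrightarrow{p}\eta\,\mathrm{Var}\{\phi(O)\},\\
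\sqrt n(\widetilde\tau-\tau)&\xrightarrow{d}N\big(0,\eta\,\mathrm{Var}\{\widetilde\phi(O)\}\big), & n\,\widehat{\mathrm{Var}}(\widetilde\tau)&\xrightarrow{p}\eta\,\mathrm{Var}\{\widetilde\phi(O)\}.
\end{aligned}
$$

Appendix C proves Theorem 2 with one application of Lemma 1(b) and one conditional expectation.

## 4 Discussion

We have proved the main theorem of Li et al. [2026] with no additional moment, rate, or smoothness condition. The table shows what replaces each part of the original argument.

| Step | Li et al. [2026] | This proof |
|---|---|---|
| Normalizing constant | Glivenko–Cantelli theorem | Lemma 1(a) |
| Stochastic remainder | Four pieces, using Chebyshev's inequality, a Donsker theorem, a random-function lemma, and a maximal inequality | One application of Lemma 1(b) |
| Variance estimator | A further Glivenko–Cantelli class | The same application |
| Centering and bias | Two mean-zero checks and two bias expansions | Eq. (13) |

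The empirical process theorems in the middle column are quoted in the original and have their own proofs by symmetrization and covering arguments. Here that work is done once, in Appendix A. Beyond it, we use only elementary probability, including the ordinary law of large numbers and central limit theorem.

Li et al. [2026] also show that $\phi$ is efficient when the weight is known, and they discuss conservative intervals under fixed sample sizes or exact matching of the summaries. Those claims are separate from Theorem 2. We do not reprove them or count their omission as a simplification.

## References

Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Stephen R Cole and Elizabeth A Stuart. Generalizing evidence from randomized clinical trials to target populations: the ACTG 320 trial. *American Journal of Epidemiology*, 172(1):107–115, 2010.

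Issa J Dahabreh, Sarah E Robertson, Jon A Steingrimsson, Elizabeth A Stuart, and Miguel A Hernán. Extending inferences from a randomized trial to a new target population. *Statistics in Medicine*, 39(14):1999–2014, 2020.

Richard M Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1(3):290–330, 1967.

Vladimir I Koltchinskii. On the central limit theorem for empirical measures. *Theory of Probability and Mathematical Statistics*, 24:71–82, 1981.

Yanping Li, Xinwei Ma, and Jingshen Wang. Integrating digital twins with randomized experiments. In *40th Conference on Neural Information Processing Systems*, 2026.

David Pollard. A central limit theorem for empirical processes. *Journal of the Australian Mathematical Society, Series A*, 33(2):235–248, 1982.

Andrea Rotnitzky, Ezequiel Smucler, and James M Robins. Characterization of parameters with a mixed bias property. *Biometrika*, 108(1):231–238, 2021.

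Xinrui Ruan, Xinwei Ma, Yingfei Wang, Waverly Wei, and Jingshen Wang. Can language models boost the power of randomized experiments without statistical bias? arXiv:2510.05545, 2025.

Aad W van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Aad W van der Vaart and Jon A Wellner. Empirical processes indexed by estimated functions. In *Asymptotics: Particles, Processes and Inverse Problems*, volume 55 of *IMS Lecture Notes–Monograph Series*, pages 234–252, 2007.

Aad W van der Vaart and Jon A Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203, 2011.

# Technical appendices

## A Proof of Lemma 1

*Proof.* Let $\xi_i$ be independent uniform signs, independent of the data, and put $Zf=|I|^{-1/2}\sum_{i\in I}\xi_if(O_i)$. We use two standard inequalities:

$$
\mathbb E\sup_\rho|\mathbb G_If_\rho|\le2\,\mathbb E\sup_\rho|Zf_\rho|,
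\qquad
\mathbb E_\xi\max_{l\le d}|Zg_l|\le v\sqrt{2\log(2d)}\quad\text{if }\max_{l\le d}P_Ig_l^2\le v^2. \tag{10}
$$

For the first, use Jensen's inequality to replace $Pf_\rho$ by an average over an independent copy $(O_i')$. Multiplying the differences $f_\rho(O_i)-f_\rho(O_i')$ by $\xi_i$ preserves their joint law, and the triangle inequality gives the factor two. For the second, Jensen's inequality and $\cosh x\le\exp(x^2/2)$ give $\exp(\lambda\,\mathbb E_\xi\max_l|Zg_l|)\le2d\exp(\lambda^2v^2/2)$. Take logarithms and optimize over $\lambda>0$.

*Chaining.* Let $\mathcal N$ refer to $\mathcal R$, and put $d_j=\mathcal N(2^{-j-1})$ and $\ell_j=\sqrt{2\log(2d_j^2)}$ for $j\ge0$. The $d_j$ are nondecreasing, and the entropy condition gives $\sum_j2^{-j}\ell_j<\infty$.

Fix the data, and let the probability measure $Q$ put mass proportional to $F(O_i)^2$ at $X_i$ for $i\in I$. By Eq. (9),

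$$
P_I(f_\rho-f_{\rho'})^2\le P_IF^2\cdot\|\rho-\rho'\|_{L^2(Q)}^2.
$$

Cover $\mathcal R$ by at most $d_j$ balls of radius $2^{-j-1}$ in $L^2(Q)$, and choose one index of the family from each ball that contains one. Every index $\rho$ is then within $2^{-j}$ of a chosen index $\rho^{(j)}$. Hence $Zf_{\rho^{(j)}}\to Zf_\rho$, and for every $J\ge0$,

$$
Zf_\rho=Zf_{\rho^{(J)}}+\sum_{j>J}Z\big(f_{\rho^{(j)}}-f_{\rho^{(j-1)}}\big).
$$

As $\rho$ varies, the first term involves at most $d_J$ functions. The $j$th difference involves at most $d_j^2$ functions, each with $L^2(P_I)$ norm at most $3\cdot2^{-j}(P_IF^2)^{1/2}$. Applying Eq. (10) and averaging over the data with Jensen's inequality yields

$$
\mathbb E\sup_\rho|\mathbb G_If_\rho|\le2\ell_J\Big(\mathbb E\sup_\rho P_If_\rho^2\Big)^{1/2}+6(PF^2)^{1/2}\sum_{j>J}2^{-j}\ell_j. \tag{11}
$$

*Part (a).* Take $J=0$ and use $f_\rho^2\le F^2$.

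*Part (b).* The family $(|f_\rho|)$ is also dominated, so part (a) gives $\mathbb E\sup_\rho P_I|f_\rho|\le\delta+C_0|I|^{-1/2}$. For any $A>0$, we have $f_\rho^2\le A|f_\rho|+F^2\mathbb 1\{F>A\}$. Therefore

$$
\mathbb E\sup_\rho P_If_\rho^2\le A\big(\delta+C_0|I|^{-1/2}\big)+P\big[F^2\mathbb 1\{F>A\}\big].
$$

Let $|I|\to\infty$ and $\delta\to0$, and then let $A\to\infty$. This proves the first limit. Insert it in Eq. (11) with $J$ fixed, and then let $J\to\infty$ to obtain the second. The resulting bounds do not depend on the family, so both limits are uniform. □

## B Proof of Theorem 1

*Proof.* The choice of $\widehat\theta$ gives

$$
L_n(\widehat\theta)-L_n(\theta^*)\le2\sup_\theta|\widehat L_n(\theta)-L_n(\theta)|+o_p(s_n)=o_p(s_n).
$$

The separation in Assumption 2 then forces $\|\rho_{\widehat\theta}-\rho^*\|_0=o_p(1)$.

The functions $(1-S)\rho_\theta(X)$ form a dominated family with constant $F$, and each has mean $1-\eta$. By Lemma 1(a), the denominator in Eq. (4), which equals $(M/N)P_M[(1-S)\rho_{\widehat\theta}]$, tends to one in probability. Both claims follow, since the tilts are bounded. □

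## C Proof of Theorem 2

*Proof.* It suffices to treat $\widetilde\tau$. The argument never uses the projection formula for $\omega_t$, so we may set $Y^\dagger(t)$, $\omega_t$, $\mu^\dagger_{t,s}$, and their estimates to zero. This gives $\widehat\tau$, and Eqs. (7) and (8) then hold trivially.

Replace $\widehat\nu_k$ by $\nu$ whenever it violates the boundedness or positivity conditions of Assumption 3. This replacement depends only on the data outside $I_k$. Also replace $\widehat\rho$ by $\rho^*$ whenever $\widehat\rho\notin\mathcal R$. With probability tending to one, nothing changes. Define

$$
\psi^*=\psi(\cdot\,;\nu,\rho^*),\qquad f_{k,\rho}=\psi(\cdot\,;\widehat\nu_k,\rho)-\psi^*,\qquad\widehat f_k=f_{k,\widehat\rho}.
$$

Below, $C$ denotes a generic nonrandom constant.

*Stochastic remainder.* The score in Eq. (2) is affine in $\rho(X)$. Its intercept and slope are bounded by a constant multiple of $1+|SY|+|Y^\dagger(0)|+|Y^\dagger(1)|$. Taking $F$ to be a large enough fixed multiple of this function makes $(f_{k,\rho})_{\rho\in\mathcal R}$ dominated for every value of $\widehat\nu_k$.

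Let $O$ be a new observation, independent of the sample. On the region $e_0,e_1,\pi\ge c$, the score is a continuous function of $O$ and the values

$$
e,\quad\pi,\quad\mu_t,\quad\omega_t,\quad\mu^\dagger_{t,S},\quad(1-S)\rho,\quad(1-\pi)\rho.
$$

Each of these is estimated with $L^2(P)$ error $o_p(1)$, by Assumption 3, Theorem 1, and Eq. (5). For the last one, write

$$
(1-\widehat\pi)\widehat\rho-(1-\pi)\rho^*=(\pi-\widehat\pi)\widehat\rho+(1-\pi)(\widehat\rho-\rho^*)
$$

and use $(1-\pi)^2\le1-\pi$. The estimated values at $O$ therefore converge in probability, jointly over $O$ and the sample. The continuous mapping theorem gives $\widehat f_k(O)\xrightarrow{p}0$. Since $|\widehat f_k(O)|\le F(O)$, dominated convergence gives $\mathbb E[P|\widehat f_k|]\to0$.

By Markov's inequality, there are nonrandom $\delta_M\to0$ such that, with probability tending to one, $\widehat\rho$ belongs to

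$$
\mathcal B_k=\{\rho\in\mathcal R:P|f_{k,\rho}|<\delta_M\}.
$$

The family $(f_{k,\rho})_{\rho\in\mathcal B_k}$ is determined by the data outside $I_k$. Apply Lemma 1(b) conditionally on those data. Its bounds are uniform over families, so they also hold unconditionally. Markov's inequality now gives

$$
\mathbb G_{I_k}\widehat f_k=o_p(1),\qquad P_{I_k}\widehat f_k^{\,2}=o_p(1). \tag{12}
$$

*Bias.* Hold the estimates fixed and drop the fold index. Let $\widehat m_t$ and $\widehat\alpha_t$ be the quantities in Eq. (2) at $(\widehat\nu,\widehat\rho)$, and let $\bar\alpha_t$ be $\alpha_t$ at $(\nu,\widehat\rho)$. Put $u_{t,s}=\widehat\mu_t-\mu_t-\widehat\omega_t\zeta_{t,s}$. The definition of $\mu^\dagger_{t,s}$ and the randomization in Assumption 1 give

$$
\mathbb E[\widehat m_t\mid X,S=s]=\mu_t+u_{t,s},\qquad\mathbb E[Y-\widehat m_t\mid X,S=1,T=t]=-u_{t,1}.
$$

Since $\pi e_t\bar\alpha_t=\pi+(1-\pi)\widehat\rho$ and $u_{t,0}-u_{t,1}=\widehat\omega_t(\zeta_{t,1}-\zeta_{t,0})$, it follows that

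$$
\begin{aligned}
\mathbb E[\psi_t(O;\widehat\nu,\widehat\rho)\mid X]
&=\pi(\mu_t+u_{t,1})+(1-\pi)\widehat\rho\,(\mu_t+u_{t,0})-\pi e_t\widehat\alpha_tu_{t,1}\\
&=\{\pi+(1-\pi)\widehat\rho\}\mu_t+\pi e_t(\bar\alpha_t-\widehat\alpha_t)u_{t,1}+(1-\pi)\widehat\rho\,\widehat\omega_t(\zeta_{t,1}-\zeta_{t,0}).
\end{aligned} \tag{13}
$$

At $(\widehat\nu,\widehat\rho)=(\nu,\rho^*)$, only the first term of the last line remains, so Eqs. (1) and (5) give $P\psi^*=\tau$. In general, integrate the three terms using Eq. (5).

- The first term, differenced over the two arms, gives $\tau+(1-\eta)\mathbb E_0[(\widehat\rho-\rho^*)(\mu_1-\mu_0)]$. This is $\tau+o_p(n^{-1/2})$ by Assumption 4.
- For the second, boundedness and positivity give $\|\bar\alpha_t-\widehat\alpha_t\|_1\le C\Delta$. By Cauchy–Schwarz, its integral is at most $C\Delta(\|\widehat\mu_t-\mu_t\|_1+\|\zeta_{t,1}\|_1)$ in absolute value. This is $o_p(n^{-1/2})$ by Eqs. (6) and (7).
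- The third gives $(1-\eta)\mathbb E_0[\widehat\rho\,\widehat\omega_t(\zeta_{t,1}-\zeta_{t,0})]$. By Cauchy–Schwarz and $\|\cdot\|_0\le C\|\cdot\|_1$, replacing $\widehat\rho\,\widehat\omega_t$ with $\rho^*\omega_t$ changes it by at most $C$ times the second product in Eq. (7). What remains is $o_p(n^{-1/2})$ by Eq. (8).

Thus $P\widehat f_k=o_p(n^{-1/2})$ for every fold.

*Conclusion.* Put $w_k=|I_k|/M$. Equation (12), the bias bound, and $n/M\to\eta$ give

$$
\sqrt M(\widetilde\tau-\tau)=\mathbb G_M\psi^*+\sum_{k=1}^K\Big\{\sqrt{w_k}\,\mathbb G_{I_k}\widehat f_k+w_k\sqrt M\,P\widehat f_k\Big\}=\mathbb G_M\psi^*+o_p(1).
$$

The function $\psi^*=\widetilde\phi+\tau$ is square integrable. The central limit theorem and Slutsky's lemma therefore give the stated normal limit, and hence $\widetilde\tau\xrightarrow{p}\tau$.

Finally, the second half of Eq. (12) gives

$$
\frac1M\sum_{i=1}^M\{\widehat\psi_i-\psi^*(O_i)\}^2=\sum_{k=1}^Kw_k\,P_{I_k}\widehat f_k^{\,2}=o_p(1).
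$$

By the triangle inequality for the empirical $L^2$ norm and the law of large numbers, $M^{-1}\sum_i\widehat\psi_i^{\,2}\xrightarrow{p}P[(\psi^*)^2]$. Equation (3) then yields

$$
n\,\widehat{\mathrm{Var}}(\widetilde\tau)=\frac n{M-1}\Big(\frac1M\sum_{i=1}^M\widehat\psi_i^{\,2}-\widetilde\tau^{\,2}\Big)\xrightarrow{p}\eta\big\{P[(\psi^*)^2]-\tau^2\big\}=\eta\,\mathrm{Var}\{\widetilde\phi(O)\}.\qquad\square
$$
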